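# An Exact Criterion for State Evolution of Approximate Message Passing with Independent Measurement Ensembles and Controlled Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** State evolution (SE) predicts the empirical statistics of approximate message passing (AMP). Nguyen and Kim asserted that SE holds for matrices with independent entries and for controlled functions, which may grow like $\exp(c|x|^\lambda)$ with $\lambda<2$. The rigorous universality theorems for AMP stop at polynomial growth. We show that the assertion is false as stated, and we determine when its corrected form is true. For independent, not necessarily identically distributed entries with a bounded moment of order $2+\epsilon$, we give a necessary and sufficient condition for SE in terms of the ordered entries of the matrix. The nonlinearities may grow like $\exp(o(x^2))$ and may have kinks. For convergence in probability, the test functions may grow like any Gaussian-integrable exponential of a quadratic form. For i.i.d. entries $X/\sqrt n$, the condition is that $s^4\mathbb P(|X|>s)$ grows more slowly than every iterated logarithm of $s$. Almost sure convergence has a strictly stronger threshold, which we also determine.

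## I. Introduction

Consider the recovery of a signal $x_0\in\mathbb R^N$ from the observation¹
$$y=Ax_0+w,\tag{1}$$
where $A\in\mathbb R^{n\times N}$ is a measurement matrix and $w\in\mathbb R^n$ is noise. Approximate message passing (AMP) [1] treats this problem by alternating matrix multiplications with entrywise nonlinearities. Bayati and Montanari [2], using the conditioning method of Bolthausen [3], proved that for Gaussian $A$ the iterates are described by a deterministic recursion, the state evolution (SE).

SE was extended to sub-Gaussian entries by Bayati *et al.* [4], Chen and Lam [5], and Han [6]. Wang *et al.* [7] allowed sparse matrices and variance profiles, for Lipschitz nonlinearities. Golikov and Yang [8] treated smooth nonlinearities of polynomial growth, for entries with moments of all orders. In all of these results, the nonlinearities and test functions grow at most polynomially.

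Yang [9] used the larger class of *controlled* functions for Gaussian matrices that are never transposed. Nguyen and Kim [10, Theorem 1] asserted that almost sure SE holds for controlled functions whenever $A$ has independent, centered entries of variance $1/n$. Dwivedi and Kim [11] showed that the conditioning step of [10] is invalid for non-Gaussian entries. They proved SE in probability under uniformly integrable fourth moments, for globally Lipschitz $C^1$ nonlinearities and test functions of quadratic growth. To our knowledge, the question for controlled functions has remained open.

The difficulty is that one coordinate of size $C\log n$ can ruin the empirical average of a controlled function. Comparisons in normalized Euclidean norm are therefore insufficient, and every coordinate must be bounded. Our contributions are as follows.

- We give a necessary and sufficient condition on an independent ensemble for SE to hold in probability with controlled functions. For i.i.d. entries, it admits laws with infinite fourth moment. We also give the exact condition for almost sure convergence, for which a finite fourth moment is not enough.
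- We go beyond the controlled class. The nonlinearities may grow like $\exp(o(x^2))$, and the test functions may reach the Gaussian integrability threshold. Locally Lipschitz test functions converge at a polynomial rate, and the limiting covariance may be singular.
- We show that [10, Theorem 1] fails even for Rademacher matrices, because the derivatives of the nonlinearities need a modulus of continuity. The Hölder-type condition that we impose is nearly optimal.

The closest precedent for our method is the work of Bao *et al.* [12]. They proved leave-one-out and leave-$k$-out representations of AMP for Gaussian matrices and nonlinearities with two bounded derivatives, by showing that certain response matrices have small trace. We follow that plan, but replace Gaussian integration by parts with a second cavity argument that tolerates heavy tails and kinks. The separation of large from small entries is standard in random matrix theory [13], [14].

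¹ *Notation.* $A^*$ is the transpose of $A$. The norm $\|\cdot\|$ is the Euclidean or operator norm. We write $\log^{(r)}$ for the $r$-fold iterated logarithm, and $[x]_R$ for $x$ with each coordinate clipped to $[-R,R]$. The symbol $\Gamma$ denotes a standard Gaussian variable or vector. Positive constants $c,C$ do not depend on $n$ and may change from line to line. Throughout, $N=\lfloor n/\rho\rfloor$ with $\rho>0$ fixed, and $n$ is large. Suprema of Borel functions over one argument are universally measurable, which suffices below.

## II. Preliminaries

We first introduce a language for growth rates, and then collect estimates for sums of independent variables.

### A. Growth Scales

A *weight* is a nondecreasing function $\Lambda:[1,\infty)\to[1,\infty)$ with $\Lambda(k)=k^{o(1)}$ as $k\to\infty$. A *scale* is a set $\mathcal S$ of weights with two properties:

- it contains $e^{\sqrt{\log k}}$;
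- it contains every weight bounded by $C\Lambda_1(Ck^C)\Lambda_2(Ck^C)$, where $\Lambda_1,\Lambda_2\in\mathcal S$ and $C\ge1$.

A function $\phi$ on $\mathbb R^d$ is *$\mathcal S$-controlled* if it is measurable and $|\phi(x)|\le\Lambda(e^{\|x\|^2})$ for some $\Lambda\in\mathcal S$. Sums and products of such functions are $\mathcal S$-controlled, and so is $e^{C\|x\|}$. Evaluated at a sub-Gaussian vector, they have moments of all orders.

Two scales are of main interest.

- $\mathcal S_1$ consists of the weights bounded by $c_1\exp(c_2(\log k)^{\lambda/2})$ for some $c_1,c_2>0$ and $1\le\lambda<2$. It gives exactly the controlled functions of [10].
- $\mathcal S_2$ consists of all weights. It gives all locally bounded functions of growth $\exp(o(\|x\|^2))$.

### B. Frequently Used Statistics Results

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. Following [15], we write $X\prec Y$ if, for every $\varepsilon>0$, $|X|\le n^\varepsilon Y$ w.o.p. We write $X\approx Y$ if, for some $c>0$, $|X-Y|\le n^{-c}$ w.o.p. For a family of variables, the exponent $c$ and the probability bounds are required to be uniform. Polynomially many such estimates then hold simultaneously.

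Fix $\delta\in(0,1/2)$. We call a random variable $a$ *light* if
$$|a|\le n^{-\delta},\qquad|\mathbb Ea|\le n^{-1-\delta},\qquad|\mathbb Ea^2-1/n|\le n^{-1-\delta}.$$

**Lemma 1.** *Let $a$ be a vector of $O(n)$ independent light entries. For a deterministic vector $e$ and matrix $M$:*

a) $e^*a\prec n^{-1/2}\|e\|+n^{-\delta}\|e\|_\infty$.

b) $a^*Ma-\frac1n\operatorname{tr}M\prec n^{-\delta}\|M\|$.

*Let $Z\sim\mathcal N(0,\Sigma)$ in a fixed dimension. Let $z=\sum_ka_kU_k$, where the deterministic vectors $U_k$ satisfy $\max_k\|U_k\|\le n^{o(1)}$ and $\|\frac1n\sum_kU_kU_k^*-\Sigma\|\le n^{-c}$. Then:*

c) *$\mathbb E\psi(z)\approx\mathbb E\psi(Z)$, uniformly over $\psi$ whose derivatives of order at most three are bounded by $1$.*

d) *$\|z\|\le\log n$ w.o.p., and for each fixed $P\succeq0$,*
$$\mathbb E\big[e^{z^*Pz/2};\ \|z\|\le\log n\big]\le6\,\mathbb Ee^{Z^*PZ/2}.$$

*Proof.* See Appendix A.

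## III. Main Results

Starting from $h^0=0$ and $m^{-1}=0$, the general AMP algorithm [2], [10] is
$$q^t=f_t(h^t,x_0),\quad b^t=Aq^t-\lambda_tm^{t-1},\quad m^t=g_t(b^t,w),\quad h^{t+1}=A^*m^t-\xi_tq^t.\tag{2}$$
The functions act entrywise, and a prime denotes the derivative in the first argument. The Onsager coefficients are $\lambda_t=\frac1n\sum_jf_t'(h_j^t,x_{0j})$ and $\xi_t=\frac1n\sum_ig_t'(b_i^t,w_i)$.

Let $X_0$ and $W$ have the laws of the signal and noise entries. Independently of them, define centered Gaussian sequences $(\bar b_t)$ and $(\bar h_t)$ by $\bar h_0=0$ and
$$\mathbb E\bar b_s\bar b_t=\tfrac1\rho\,\mathbb E[f_s(\bar h_s,X_0)f_t(\bar h_t,X_0)],\qquad\mathbb E\bar h_{s+1}\bar h_{t+1}=\mathbb E[g_s(\bar b_s,W)g_t(\bar b_t,W)].\tag{3}$$
The case $s=t$ is the usual scalar SE recursion.

### A. Definitions and Assumptions

*1) Nonlinearities.* Each $F\in\{f_t,g_t\}$ is locally absolutely continuous in its first argument. Both $F$ and the version $F'$ of its derivative used in (2) are Borel and $\mathcal S$-controlled. Let $\omega_F(x,w,\eta)$ be the oscillation of $F'(\cdot,w)$ on $(x-\eta,x+\eta)$. We assume that for each $t$ there are $C,\beta>0$ with
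$$\mathbb E\min\{1,\omega_{f_t}(\bar h_t,X_0,\eta)\}+\mathbb E\min\{1,\omega_{g_t}(\bar b_t,W,\eta)\}\le C\eta^\beta,\qquad0<\eta\le1.\tag{4}$$
This holds if the derivatives are locally Hölder, with a fixed exponent and $\mathcal S$-controlled constants. When the Gaussian argument has positive variance, a bounded number of jumps of $F'(\cdot,w)$ is also allowed. Soft thresholding is thus included.

*2) Measurement Matrix.* The entries of $A$ are independent, with laws that may depend on $i$, $j$ and $n$. For some $\epsilon>0$,
$$\mathbb EA_{ij}=0,\qquad\mathbb EA_{ij}^2=1/n,\qquad\sup_{n,i,j}\mathbb E|\sqrt nA_{ij}|^{2+\epsilon}<\infty.\tag{5}$$
We write $a_{(1)}\ge\dots\ge a_{(nN)}$ for the ordered values of $|A_{ij}|$. The ensemble is *nested* if $A_{ij}=X_{ij}/\sqrt n$ for a single infinite array $(X_{ij})$.

*3) Signal and Noise.* The vectors $x_0$ and $w$ are independent, and their entries are i.i.d. copies of sub-Gaussian variables $X_0$ and $W$. They may be coupled arbitrarily across $n$, independently of the sequence of matrices.

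An *$\mathcal S$-instance* is a choice of nonlinearities as in 1) and of signals and noises as in 3).

*Remark 1.* For $\mathcal S_1$, the weaker assumption of [10], that $X_0$ and $W$ integrate all controlled functions, is enough. Indeed, write $W=\pi(\Gamma)$ with $\pi$ nondecreasing. Comparing tails gives $|\pi(s)|\le C_\mu(1+|s|)^{2/\mu}$ for every $\mu\in[1,2)$. Hence a controlled function of $(x,W)$ is a controlled function of $(x,\Gamma)$. We require no continuity in the second argument, so $W$ may be replaced by $\Gamma$. The same applies to $X_0$.

### B. Convergence Lemmas

Fix an $\mathcal S$-instance and a horizon $T$. We first write (2) as a single recursion. Let $V$ be the disjoint union of the row and column indices. Let $V_s$ be the set of rows for odd $s$ and the set of columns for even $s$. Put
$$H=\begin{pmatrix}0&A\\A^*&0\end{pmatrix},\qquad F_{2t+1}=g_t,\qquad F_{2t}=f_t\ \ (t\ge1),\qquad F_0(x,w)=f_0(0,w).$$
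Extend $w$ to $V$ by setting $w_v=x_{0v}$ on the columns, and call $w_v$ the *label* of $v$. With $x^0=u^{-1}=0$, consider in $\mathbb R^V$ the recursion
$$u_v^s=F_{s,v}(x_v^s),\qquad x^{s+1}=Hu^s-\ell_su^{s-1}.\tag{6}$$
Its *empirical coefficients* are $\ell_s=\frac1n\sum_vF_{s,v}'(x_v^s)$. With these coefficients and $F_{s,v}=\mathbf 1\{v\in V_s\}F_s(\cdot,w_v)$, we recover (2): the vector $x^s$ is supported on $V_s$, with $x^{2t+1}=b^t$ and $x^{2t}=h^t$.

Accordingly, set $(Z^{2t+1},W_{2t+1})=(\bar b_t,W)$ and $(Z^{2t},W_{2t})=(\bar h_t,X_0)$. Let $\bar\ell_s=\mathbb EF_s'(Z^s,W_s)$ for odd $s$, and let $\bar\ell_s$ be $\rho^{-1}$ times this quantity for even $s$. A superscript $[t]$ collects the times $1\le s\le t$ with the parity of $t$, as in $x_v^{[t]}$ and $Z^{[t]}$.

*Clipping.* Choose $\Lambda_0\in\mathcal S$ such that $\Theta(r)=\Lambda_0(e^{2r^2})$ is at least $e^r$ and bounds $|F_s|$ and $|F_s'|$ on $[-r,r]^2$, for all $r\ge0$ and $s\le T$. Since $\log\Theta(r)=o(r^2)$, we can choose $R=R_n$ with
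$$R/\sqrt{\log n}\to\infty,\qquad B:=\Theta(R)=n^{o(1)}.$$
From now on we take
$$F_{s,v}(x)=\mathbf 1\{v\in V_s,\ |w_v|\le R\}\,F_s([x]_R,w_v),\tag{7}$$
with $F_{s,v}'(x)=0$ for $|x|\ge R$. Thus $|F_{s,v}|,|F_{s,v}'|\le B$. Let $\omega_{s,v}(x,\eta)$ be the oscillation of $F_{s,v}'$ on $(x-\eta,x+\eta)$.

The *clipped AMP* is (6) with the functions (7) and the empirical coefficients. If all its coordinates up to time $T$ and all labels lie in $(-R,R)$, then by induction it coincides with (2) up to time $T$.

*Clusters.* Set $\delta=\epsilon/(8+2\epsilon)$ and $K=\lceil2/\delta\rceil$. An entry is *large* if $|A_{ij}|>n^{-\delta}$. Let $A^>$ be the matrix that keeps the large entries and is zero elsewhere. The large entries are the edges of a graph on $V$, whose connected components we call *clusters*.

**Proposition 1.** a) *Given $A^>$, the entries that are not large are independent and light. With probability $1-O(n^{-3})$, every cluster has at most $K$ vertices, and all but $2n^{1-\delta}$ vertices are singleton clusters.*

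b) *W.o.p. the labels satisfy the following bounds, where the expectations are over $Z$ only. They hold for all $s,r\le T$ of equal parity and all $\eta\in[1/n,1]$:*
$$\Big|\tfrac1n\sum_v\mathbb E[F_{s,v}(Z^s)F_{r,v}(Z^r)]-\mathbb EZ^{s+1}Z^{r+1}\Big|\le n^{-1/3},\tag{8}$$
$$\Big|\tfrac1n\sum_v\mathbb EF_{s,v}'(Z^s)-\bar\ell_s\Big|\le n^{-1/3},\tag{9}$$
$$\tfrac1n\sum_v\mathbb E\,\omega_{s,v}(Z^s,\eta)\le CB\eta^\beta+n^{-1/3}.\tag{10}$$

*Proof.* See Appendix B.

We call the pair $(A^>,w)$ *regular* if the bounds in Proposition 1 hold and $a_{(1)}\le\log n$. The next proposition is our key estimate. It says that each coordinate is an almost Gaussian field plus an interaction within its own cluster.

**Proposition 2.** *Condition on a regular pair $(A^>,w)$, and let $x^t,u^t$ be the clipped AMP. There are random variables $z_v^t$ and an event $\mathcal E$ of overwhelming probability such that the following hold for $1\le t\le T$, uniformly in the conditioning.*

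a) *On $\mathcal E$, for every cluster $Q$ and every $v\in Q\cap V_t$,*
$$\Big|x_v^t-z_v^t-\sum_{k\in Q}H_{vk}u_k^{t-1}\Big|\le n^{-c}.\tag{11}$$

b) *For each fixed $P\succeq0$ and every $v\in V_t$,*
$$\mathbb E\big[\exp(\tfrac12z_v^{[t]*}Pz_v^{[t]});\ \mathcal E\big]\le6\,\mathbb E\exp(\tfrac12Z^{[t]*}PZ^{[t]}).$$

c) *Uniformly over deterministic $1$-Lipschitz functions $\psi_v$ bounded by $1$,*
$$\tfrac1n\sum_{v\in V_t}\psi_v(x_v^{[t]})\approx\tfrac1n\sum_{v\in V_t}\mathbb E\psi_v(Z^{[t]}).\tag{12}$$

*Proof.* See Appendix C.

### C. State Evolution of General AMP Algorithm

The limits of interest are
$$\begin{aligned}\frac1n\sum_{i=1}^n\phi(b_i^0,\dots,b_i^t,w_i)&\to\mathbb E\phi(\bar b_0,\dots,\bar b_t,W),\\ \frac1N\sum_{j=1}^N\phi(h_j^1,\dots,h_j^{t+1},x_{0j})&\to\mathbb E\phi(\bar h_1,\dots,\bar h_{t+1},X_0).\end{aligned}\tag{13}$$
In either line, a *test function* is a Borel function $\phi(x,w)$ that is continuous in $x$ at almost every point under the limiting law. We say that *SE holds* for an $\mathcal S$-instance if (13) holds for all $t$ and all $\mathcal S$-controlled test functions. An $\mathcal S$-controlled function $\phi$ is *$\mathcal S$-Lipschitz* if, for some $\Lambda\in\mathcal S$,
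$$|\phi(x,w)-\phi(x',w)|\le\Lambda\big(e^{\|x\|^2+\|x'\|^2+w^2}\big)\|x-x'\|.$$

**Theorem 1.** *Let $\mathcal S$ be a scale, and let $A$ have independent entries satisfying (5).*

a) *SE holds in probability for every $\mathcal S$-instance if and only if*
$$\frac{\max_ka_{(k)}\Lambda(k)}{\log^{(r)}n}\to0\quad\text{in probability, for all }\Lambda\in\mathcal S\text{ and }r\ge1.\tag{14}$$

b) *Under (14), the limits (13) hold in probability for every $\mathcal S$-instance and every test function with*
$$|\phi(x,w)|\le\chi(x,w)\,e^{x^*Px/2}.\tag{15}$$
*Here $\chi$ is $\mathcal S$-controlled, and $P\succeq0$ is any matrix for which $e^{x^*Px/2}$ is integrable under the limiting Gaussian law.*

c) *SE holds almost surely for every $\mathcal S$-instance if*
$$a_{(1)}\Lambda(n)\to0\quad\text{almost surely, for all }\Lambda\in\mathcal S.\tag{16}$$
*For nested ensembles, (16) is also necessary.*

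d) *For $\mathcal S$-Lipschitz $\phi$, the error in (13) is at most $n^{-c}$ for some $c>0$. This holds with probability tending to one under (14), and almost surely for all large $n$ under (16).*

*The necessity statements in a) and c) do not use (5).*

**Corollary 1.** *Let $\mathcal S$ be a scale, and let $X$ have mean zero and variance one.*

a) *If the $\sqrt nA_{ij}$ are i.i.d. copies of $X$, then SE holds in probability for every $\mathcal S$-instance if and only if*
$$s^4\,\mathbb P(|X|>s)=o(\log^{(r)}s)\quad\text{as }s\to\infty,\text{ for every }r\ge1.\tag{17}$$
*For independent centered entries of variance $1/n$ with different laws, it suffices that (17) holds uniformly for the variables $\sqrt nA_{ij}$.*

b) *If the ensemble is nested and the $X_{ij}$ are i.i.d. copies of $X$, then SE holds almost surely for every $\mathcal S$-instance if and only if*
$$\mathbb E[X^4\Lambda(1+|X|)]<\infty\quad\text{for all }\Lambda\in\mathcal S.$$
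*For independent standardized $X_{ij}$ with different laws, a uniformly bounded moment of some order above four suffices.*

*Proof.* See Appendix D.

*Remark 2.* A tail of order $s^{-4}$ satisfies (17), although the fourth moment is infinite. A tail of order $s^{-4}\log\log\log s$ does not. A tail of order $s^{-4}(\log s)^{-2}$ has a finite fourth moment, but fails the almost sure criterion.

For general arrays, (14) is not a condition on $a_{(1)}$ alone. Suppose each entry is symmetric, has modulus $1/\log n$ with probability $n^{-3/2}$, and otherwise has modulus close to $n^{-1/2}$. Then (5) holds and $a_{(1)}\to0$, but (14) fails at $k$ of order $\sqrt n$.

Assumption (4) has no counterpart in [10]. The next result shows that it cannot be dropped, or even weakened much.

**Proposition 3.** *Let $\theta\in(0,1)$ and $\rho=1$. Let the $A_{ij}$ be independent and uniform on $\{\pm n^{-1/2}\}$, and let $X_0$ be standard Gaussian. There are a controlled $f_0$ and a bounded $C^1$ function $g_0(b)$, whose derivative is bounded and has modulus of continuity $C\exp(-c(\log\frac1\eta)^\theta)$, such that $\frac1N\sum_j\cosh h_j^1$ is not bounded in probability.*

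*Proof.* See Appendix E.

*Remark 3.* This example satisfies the hypotheses of [10] and contradicts part d) of its Theorem 1. The excluded endpoint $\theta=1$ is Hölder continuity, which our Theorem 1 covers. The inner-product identities in [10, Theorem 1c)] follow from (13) and (3). The limiting Gaussians are in general correlated across time.

*Remark 4.* Our results concern a fixed number of iterations and the initialization $q^0=f_0(0,x_0)$. The converse in Theorem 1c) uses an instance whose signal is drawn afresh for each $n$. For Lipschitz nonlinearities and quadratic test functions, [7] and [11] cover some cases outside our assumptions, such as derivatives with no quantitative modulus of continuity.

## IV. Proof of Theorem 1

Steps 1 and 2 show that the clipping is inactive, and Step 3 passes to test functions. Step 4 proves necessity.

In Steps 1–3, $x^t$ denotes the clipped AMP. Let $\mathcal G$ be the event that $(A^>,w)$ is regular and $\mathcal E$ occurs. Propositions 1 and 2 give $\mathbb P(\mathcal G^c,\ a_{(1)}\le\log n)=O(n^{-3})$. For a cluster $Q$, define
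$$d_Q=\max_{v,k\in Q}|H_{vk}|,\qquad\mu_t=\max_{v\in Q}|x_v^t|,$$
and let $\zeta_Q$ be the largest of the numbers $|w_v|$ and $|z_v^t|$ with $v\in Q$ and $t\le T$.

Apply Proposition 2b) with $P$ a small multiple of the identity. Since the labels are sub-Gaussian and independent of $A$,
$$\mathbb P(\mathcal G,\ \zeta_Q>r\mid A^>)\le Ce^{-cr^2},\qquad r\ge0.\tag{18}$$
Also $\mu_0=0$, and on $\mathcal G$ the bound (11) gives
$$\mu_t\le\zeta_Q+1+Kd_Q\,\Theta(\max\{\mu_{t-1},\zeta_Q\}).\tag{19}$$

### A. Step 1: Removing the Clipping under (16)

Let $r=L\sqrt{\log n}$ with $L$ a large constant. By (16), (18) and the Borel–Cantelli lemma, almost surely for all large $n$, the event $\mathcal G$ occurs and every $\zeta_Q$ is at most $r$.

As a function of $n$, $\Theta(r+2)$ belongs to $\mathcal S$. Hence $Ka_{(1)}\Theta(r+2)\le1$ eventually, by (16). Induction in (19) then gives $\mu_t\le r+2<R$ for every cluster and every $t\le T$.

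### B. Step 2: Removing the Clipping under (14)

List the clusters as $Q_1,Q_2,\dots$ in decreasing order of $d_Q$. This order is determined by $A^>$. Distinct clusters contain distinct entries, so $d_{Q_k}\le a_{(k)}$.

Fix $L\ge1$, and set $r_k=L\sqrt{\log2k}$ and $M=\log^{(2T+2)}n$. Consider the event that $\mathcal G$ occurs and, for all $k$,
$$\zeta_{Q_k}\le r_k,\qquad Ka_{(k)}\Theta(r_k+2)^2\le M.\tag{20}$$
The weight $k\mapsto\Theta(r_k+2)^2$ belongs to $\mathcal S$. By (14) and (18), the event fails with probability at most $C\sum_k(2k)^{-cL^2}+o(1)$, and the sum tends to zero as $L\to\infty$. On this event there are two kinds of clusters.

*Ordinary clusters: $\Theta(r_k+2)\ge M$.* Here $Kd_{Q_k}\Theta(r_k+2)\le1$. Induction in (19) and (11) gives
$$\mu_t\le r_k+2,\qquad|x_v^t-z_v^t|\le2\quad(v\in Q_k\cap V_t).\tag{21}$$

*Exceptional clusters: $\Theta(r_k+2)<M$.* Here $r_k\le M$, so there are at most $e^{M^2}=n^{o(1)}$ such clusters. Moreover $Kd_{Q_k}\le M$. By (19), the numbers $\bar\mu_t=\max\{\mu_t,M\}$ satisfy
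$$\bar\mu_t\le M+1+M\Theta(\bar\mu_{t-1})\le\exp(\exp\bar\mu_{t-1}).$$
Since $\bar\mu_0=M$, we get $\mu_t\le\log\log n$ for all $t\le T$.

Thus all coordinates and labels are $O(L\sqrt{\log n})$ on this event. Letting $L\to\infty$, we conclude that their maximum divided by $\sqrt{\log n}$ is bounded in probability. In particular, the clipped AMP equals (2) with probability tending to one.

### C. Step 3: Convergence of Test Functions

In this step, convergence is in probability under (14) and almost sure under (16). Fix $t\le T$ and write
$$\langle\phi\rangle=|V_t|^{-1}\sum_{v\in V_t}\phi(x_v^{[t]},w_v).$$

*$\mathcal S$-Lipschitz functions.* Choose $R'$ with $R'/\sqrt{\log n}\to\infty$ so slowly that the functions $\psi_v(x)=\phi([x]_{R'},[w_v]_{R'})$ have supremum norm and Lipschitz constant at most $n^{o(1)}$. Apply (12), and then Hoeffding's inequality to the labels. Outside an event of probability $O(n^{-D})$, regularity of $(A^>,w)$ implies
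$$\Big||V_t|^{-1}\sum_{v\in V_t}\psi_v(x_v^{[t]})-\mathbb E\phi([Z^{[t]}]_{R'},[W_t]_{R'})\Big|\le n^{-c}.$$
By Cauchy–Schwarz and the sub-Gaussian tails, removing the clipping from the expectation costs $O(n^{-D})$. By Steps 1 and 2, the clipping in the empirical average is inactive. This proves d).

*Bounded test functions.* Define
$$\phi_j^+(x,w)=\sup_{x'}\{\phi(x',w)-j\|x-x'\|\},\qquad\phi_j^-(x,w)=\inf_{x'}\{\phi(x',w)+j\|x-x'\|\}.$$
These functions are uniformly bounded, are Lipschitz in $x$, and enclose $\phi$. As $j\to\infty$, they converge to $\phi$ wherever $\phi$ is continuous in $x$. The previous case and dominated convergence give (13) for $\phi$.

*Unbounded test functions.* For $p>1$ we have $\langle|\phi-[\phi]_j|\rangle\le j^{1-p}\langle|\phi|^p\rangle$. It is therefore enough to show that $\langle|\phi|^p\rangle$ stays bounded for some $p>1$.

Every $\mathcal S$-controlled function has an $\mathcal S$-Lipschitz majorant of the form
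$$\int_0^1\Lambda\big(\exp((\|(x,w)\|+s)^2)\big)\,ds.$$
Its empirical averages therefore stay bounded. Applying this to $\phi^2$ proves sufficiency in a) and c).

For b), let $\Sigma$ be the covariance of $Z^{[t]}$. Integrability of $e^{x^*Px/2}$ means that $\|P^{1/2}\Sigma P^{1/2}\|<1$. Hence it persists for $p^3P$ with some $p>1$. On ordinary clusters, (21) gives
$$p^2x_v^{[t]*}Px_v^{[t]}\le p^3z_v^{[t]*}Pz_v^{[t]}+C.$$
The exceptional clusters contribute $n^{-1+o(1)}$ to $\langle e^{p^2x^*Px/2}\rangle$. By Proposition 2b) and Markov's inequality, this average is bounded in probability. Finally, (15) and Young's inequality give
$$|\phi|^p\le\chi^{p^2/(p-1)}+e^{p^2x^*Px/2}.$$
This bounds $\langle|\phi|^p\rangle$, shows that $\phi$ is integrable under the limiting law, and proves b).

### D. Step 4: Necessity

We construct an instance that amplifies a large entry. Here $x^s,u^s$ denote the unclipped iterates.

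Let all labels be independent copies of $\lceil|\Gamma|\rceil+U$, where $U$ is uniform on $[0,1)$ and independent of $\Gamma$. Draw them afresh for each $n$. The signs $\sigma_s(w_v)=(-1)^{\lfloor2^{s+1}w_v\rfloor}$, $s\ge0$, are independent, uniform, and independent of $\lfloor w_v\rfloor$. Given $\Lambda\in\mathcal S$, set
$$F_s(x,w)=\sigma_s(w)\gamma(w)\cosh x,\qquad\gamma(w)=\Lambda\big(e^{2\lfloor w\rfloor^2}\big)^2.\tag{22}$$
For $s=0$, only the value at $x=0$ is used. This is an $\mathcal S$-instance, with $\beta=1$ in (4). For $v\in V_{s+1}$,
$$x_v^{s+1}=\sum_{j\in V_s}\sigma_s(w_j)\,\gamma(w_j)\Big(H_{vj}\cosh x_j^s-\frac{u_v^{s-1}}n\sinh x_j^s\Big).\tag{23}$$
Given $A$, the integer parts of the labels, and the signs of index less than $s$, this is a Rademacher sum. With conditional probability at least $1/2$, its modulus is at least that of any one prescribed term. We also use the bound $\mathbb P(|\Gamma|\ge s)\ge ce^{-s^2}$.

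*Necessity in a).* Suppose (14) fails. After increasing $r$ by one, there are $\Lambda$, $r$ and $\varepsilon>0$ with the following property. For infinitely many $n$, with probability at least $\varepsilon$, some $k$ satisfies
$$a_{(k)}\Lambda(k)\ge M:=\log^{(r)}n.$$
Take $T=2r+2$, and assume for a contradiction that SE holds in probability for (22). The test function $\cosh^5$ shows that, with probability tending to one,
$$\cosh x_v^s\le n^{1/4}\quad\text{and}\quad|u_v^s|\le\sqrt n\qquad\text{for all }v\text{ and }s\le T.\tag{24}$$
The second bound also uses $\max_v\gamma(w_v)\prec1$.

Condition on a matrix for which such a $k$ exists. Its $k$ largest entries have at least $\sqrt k$ distinct endpoints in $V$. Each endpoint $v$ independently satisfies $\gamma(w_v)\ge\Lambda(k)^2$ with probability at least $c/\sqrt k$. So, with probability at least $1-e^{-c}$, there is an edge $\{v,v'\}$ with
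$$|H_{vv'}|\ge M/\Lambda(k),\qquad\gamma(w_v)\ge\Lambda(k)^2.$$
Select it using only $A$ and the integer parts of the labels. Let $v_s$ be its endpoint in $V_s$, and put $\nu_s=|x_{v_s}^s|$. By (23), with conditional probability at least $2^{-T}$,
$$\nu_{s+1}\ge\gamma(w_{v_s})\Big(|H_{vv'}|-\frac{|u_{v_{s+1}}^{s-1}|}n\Big)\cosh\nu_s\qquad\text{for all }s<T.$$
For infinitely many $n$, these events occur together with (24) with positive probability. Since $M/\Lambda(k)\ge2n^{-1/2}$, we then have
$$\nu_{s+1}\ge\frac{M\gamma(w_{v_s})}{4\Lambda(k)}e^{\nu_s}.$$
One of $v_0,v_1$ equals $v$, so $\nu_1$ or $\nu_2$ is at least $M\Lambda(k)/4$. From that time on, $\nu_s\ge\Lambda(k)$ and
$$\nu_{s+1}\ge e^{\nu_s}/\nu_s\ge e^{\nu_s/2}\ge\nu_s.$$
Hence $\nu_2\ge M/4$, and $\nu_{s+2}\ge e^{4\nu_s}$ for $s\ge2$. This gives $\nu_T\ge n$, contradicting (24).

*Necessity in c).* Suppose that $\limsup_na_{(1)}\Lambda(n)>0$ with positive probability. We may assume $\Lambda(n)\ge e^{\sqrt{\log n}}$. Condition on such an array. By nesting, there are $\varepsilon>0$ and infinitely many $l$ such that $a_{(1)}\Lambda(n)\ge\varepsilon$ for all $n\in[l,2l]$.

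For such an $n$, let $(i,j)$ be the position of the largest entry. With probability at least $c/n$, we have $\gamma(x_{0j})\ge\Lambda(n)^2$. By (23) with $s=0$, with probability at least $c/(2n)$,
$$|b_i^0|\ge\varepsilon\Lambda(n)\ge\varepsilon e^{\sqrt{\log n}}.$$
These events are independent across $n$, and their probabilities have infinite sum. By the second Borel–Cantelli lemma, $\frac1n\sum_i\cosh b_i^0$ is almost surely unbounded, given the array. Thus almost sure SE fails. ∎

## V. Conclusion

For independent ensembles satisfying (5), the ordered entries of the matrix decide whether SE holds for controlled functions. For i.i.d. entries, the threshold for convergence in probability is a fourth-order tail up to iterated logarithms. It is the same for every growth scale from $e^{C|x|}$ to $e^{o(x^2)}$, whereas the almost sure threshold depends on the scale. We have not optimized the convergence exponent, and we have not treated a number of iterations that grows with $n$.

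## References

[1] D. L. Donoho, A. Maleki, and A. Montanari, "Message-passing algorithms for compressed sensing," *Proc. Natl. Acad. Sci.*, vol. 106, 2009.

[2] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[3] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, vol. 325, 2014.

[4] M. Bayati, M. Lelarge, and A. Montanari, "Universality in polytope phase transitions and message passing algorithms," *Ann. Appl. Probab.*, vol. 25, 2015.

[5] W.-K. Chen and W.-K. Lam, "Universality of approximate message passing algorithms," *Electron. J. Probab.*, vol. 26, 2021.

[6] Q. Han, "Entrywise dynamics and universality of general first order methods," arXiv:2406.19061.

[7] T. Wang, X. Zhong, and Z. Fan, "Universality of approximate message passing algorithms and tensor networks," *Ann. Appl. Probab.*, vol. 34, 2024.

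[8] E. Golikov and G. Yang, "Non-Gaussian tensor programs," in *Proc. NeurIPS*, 2022.

[9] G. Yang, "Tensor programs I: Wide feedforward or recurrent neural networks of any architecture are Gaussian processes," arXiv:1910.12478.

[10] D. Q. Nguyen and T. Kim, "On the stability of approximate message passing with independent measurement ensembles," arXiv:2305.08754.

[11] R. Dwivedi and T. Kim, "Universality of approximate message passing under a fourth-moment tail condition," arXiv:2610.28971.

[12] Z. Bao, Q. Han, and X. Xu, "A leave-one-out approach to approximate message passing," arXiv:2312.05911.

[13] A. Auffinger, G. Ben Arous, and S. Péché, "Poisson convergence for the largest eigenvalues of heavy tailed random matrices," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 45, 2009.

[14] J. O. Lee and J. Yin, "A necessary and sufficient condition for edge universality of Wigner matrices," *Duke Math. J.*, vol. 163, 2014.

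[15] L. Erdős, A. Knowles, and H.-T. Yau, "Averaging fluctuations in resolvents of random band matrices," *Ann. Henri Poincaré*, vol. 14, 2013.

[16] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[17] M. Talagrand, "A new look at independence," *Ann. Probab.*, vol. 24, 1996.

[18] D. L. Burkholder, "Distribution function inequalities for martingales," *Ann. Probab.*, vol. 1, 1973.

## Appendix A: Proof of Lemma 1

The standard inequalities used here and in Appendix C are stated in Appendix F.

a) The mean of $e^*a$ is $O(n^{-\delta}\|e\|_\infty)$, and its variance is at most $2\|e\|^2/n$. Each summand is bounded by $n^{-\delta}\|e\|_\infty$. Apply the scalar case of Lemma 4.

b) Symmetrize $M$ and split it into positive and negative parts. We may then assume $M\succeq0$ and $\|M\|=1$. The variable $Y=\|M^{1/2}a\|$ is a convex $1$-Lipschitz function of $a$, and
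$$\mathbb EY^2=\sum_kM_{kk}\operatorname{Var}(a_k)+(\mathbb Ea)^*M\,\mathbb Ea=\tfrac1n\operatorname{tr}M+O(n^{-\delta})=O(1).$$
Lemma 5 gives $Y-\operatorname{med}Y\prec n^{-\delta}$ and $|\operatorname{med}Y-(\mathbb EY^2)^{1/2}|=O(n^{-\delta})$. Hence $Y^2-\mathbb EY^2\prec n^{-\delta}$.

c) Use Lindeberg's method, replacing the $a_k$ one at a time by independent $\mathcal N(0,1/n)$ variables. By Taylor expansion, each replacement changes $\mathbb E\psi(z)$ by at most
$$n^{o(1)}\big(|\mathbb Ea_k|+|\mathbb Ea_k^2-1/n|+\mathbb E|a_k|^3+n^{-3/2}\big)\le n^{-1-\delta+o(1)}.$$
The resulting Gaussian vector has covariance $\frac1n\sum_kU_kU_k^*$. Linear interpolation of this covariance to $\Sigma$ changes the expectation by $O(n^{-c})$, because $\psi$ has bounded second derivatives.

d) The inequality $e^x\le1+x+\frac12x^2e^{|x|}$ gives, for $\|\theta\|\le(\log n)^2$,
$$\log\mathbb Ee^{\theta^*z}\le\frac1{2n}\sum_k(\theta^*U_k)^2+n^{-\delta+o(1)}\le\tfrac12\theta^*\Sigma\theta+1.$$
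Chernoff's bound with $\|\theta\|=\sqrt{\log n}$ shows that $\|z\|\le\log n$ w.o.p. For $\|z\|\le\log n$, completing the square gives
$$e^{z^*Pz/2}\le2\,\mathbb E_\Gamma\big[e^{\Gamma^*P^{1/2}z};\ \|\Gamma\|\le(\log n)^{3/2}\big].$$
By the previous bound, the expectation of the right side is at most
$$2e\,\mathbb E\exp(\tfrac12\Gamma^*P^{1/2}\Sigma P^{1/2}\Gamma)=2e\,\mathbb Ee^{Z^*PZ/2}.\qquad∎$$

## Appendix B: Proof of Proposition 1

a) For $p\in\{0,1,2\}$, (5) and the choice of $\delta$ give
$$\mathbb E\big[|A_{ij}|^p;\ |A_{ij}|>n^{-\delta}\big]\le Cn^{-1-\epsilon/2+\delta(2+\epsilon)}=Cn^{-1-2\delta}.$$
Conditioning on $A^>$ preserves independence. An entry that is not large has the law of $A_{ij}$ given $|A_{ij}|\le n^{-\delta}$, which is light by this estimate.

The number of large entries has mean $O(n^{1-2\delta})$. By Chernoff's bound, it is at most $n^{1-\delta}$ w.o.p. A cluster with more than $K$ vertices contains a tree with $K$ edges. The expected number of such trees is
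$$O\big(n^{K+1}n^{-K(1+2\delta)}\big)=O(n^{-3}).$$

b) Each sum in (8)–(10) has independent summands of size $n^{o(1)}$. By Hoeffding's inequality, each normalized sum is w.o.p. within $n^{-2/5}$ of its mean over the labels.

The variables $Z^s$ and $W_s$ lie in $(-R+1,R-1)$ w.o.p., and $\mathcal S$-controlled functions of them have all moments. Hence the means in (8) and (9) are within $O(1/n)$ of their targets. Since $\omega_{s,v}\le2B\min\{1,\omega_{s,v}\}$, (4) bounds the mean in (10) by $CB\eta^\beta+O(1/n)$, where $\beta$ is the least exponent up to time $T$. A union bound over dyadic $\eta$ and monotonicity in $\eta$ complete the proof. ∎

## Appendix C: Proof of Proposition 2

All probabilities in this appendix are conditional on a regular pair $(A^>,w)$.

The matrix $A^>$ splits into blocks indexed by the clusters, so $\|A^>\|\le K\log n$. The mean of $A-A^>$ has norm $O(n^{-\delta})$. Applying Lemma 4 to its centered part gives
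$$\|H\|\le(K+1)\log n\quad\text{w.o.p.}\tag{25}$$
We first treat (6) with bounded deterministic coefficients $\ell_s$, and return to the empirical coefficients at the end.

### A. Linear Response to a Cluster

For a cluster $Q$, let $H^Q$ be $H$ with the rows and columns in $Q$ deleted. Let $x^{s,Q},u^{s,Q}$ be the iterates of (6) on $V\setminus Q$, computed with $H^Q$ and the same coefficients. Put
$$\Delta^s=x^s|_{V\setminus Q}-x^{s,Q},\qquad a_v=(H_{vk})_{k\notin Q}\quad(v\in Q).$$
The vectors $a_v$ are independent of each other and of $H^Q$. The entries of $a_v$ are light on the side of $V$ opposite to $v$, and zero on the side of $v$. Let $\Pi_v$ be the coordinate projection onto the opposite side.

Apply Lemma 1, given $H^Q$, to the light entries of $(a_v)_{v\in Q}$. For $H^Q$-measurable $e$ and $M$ with $\|e\|,\|M\|\prec1$, it gives
$$e^*a_v\approx0,\qquad a_v^*Ma_{v'}\approx\mathbf 1\{v=v'\}\,\tfrac1n\operatorname{tr}(\Pi_vM).\tag{26}$$
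In particular, $\|a_v\|\prec1$.

Let $D_s=\operatorname{diag}(F_{s,v}'(x_v^s))$, with $D_0=D_{-1}=0$. For $s\ge1$, define response matrices by $G_{t,s}=0$ for $t<s$, $G_{s,s}=I$, and
$$G_{t+1,s}=HD_tG_{t,s}-\ell_tD_{t-1}G_{t-1,s}\qquad(t\ge s).$$
Set $\kappa_{t,s}=\frac1n\operatorname{tr}(D_tG_{t,s})$. Define $D_s^Q$, $G_{t,s}^Q$ and $\kappa_{t,s}^Q$ in the same way from the recursion with $Q$ deleted. By (25), all these matrices have norm $\prec1$.

We call a random diagonal matrix $\widehat D_s$ on $V\setminus Q$ *admissible* if $\|\widehat D_s\|\le B$ and there is an $H^Q$-measurable diagonal matrix $\Omega_s$, with entries in $[0,2B]$, such that
$$\tfrac1n\operatorname{tr}\Omega_s\approx0,\qquad|\widehat D_s-D_s^Q|\le\Omega_s\ \text{ entrywise w.o.p.}$$
The matrix $\widehat D_s$ itself may depend on the $a_v$.

**Lemma 2.** *Let $t\ge0$, let $\widehat D_1,\dots,\widehat D_t$ be admissible, and let $\alpha_v^s\prec1$ be arbitrary random scalars. With $y^0=y^{-1}=0$ and $\widehat D_0=\widehat D_{-1}=0$, suppose that*
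$$y^{s+1}=H^Q\widehat D_sy^s-\ell_s\widehat D_{s-1}y^{s-1}+\sum_{v\in Q}\alpha_v^sa_v,\qquad0\le s\le t.\tag{27}$$
*Then $\|y^{t+1}\|\prec1$, and $e^*y^{t+1}\approx0$ for every $H^Q$-measurable $e$ with $\|e\|\le1$. Moreover, for $v\in Q\cap V_{t+1}$,*
$$a_v^*\widehat D_ty^t\approx\sum_{r=1}^t\kappa_{t,r}^Q\,\alpha_v^{r-1}.\tag{28}$$

*Proof.* If each $\widehat D_s$ in (27) is replaced by $D_s^Q$, the solution is
$$\tilde y^s=\sum_{r=1}^s\sum_{v\in Q}\alpha_v^{r-1}G_{s,r}^Qa_v.\tag{29}$$
For $s\le t$, (26) gives w.o.p.
$$\|\Omega_sG_{s,r}^Qa_v\|^2\le2B\|G_{s,r}^Q\|^2\,\tfrac1n\operatorname{tr}\Omega_s+n^{-c}.$$
The sum (29) has boundedly many terms, with coefficients $\prec1$. Therefore $\|\Omega_s\tilde y^s\|\approx0$, and so $\|(\widehat D_s-D_s^Q)\tilde y^s\|\approx0$.

Subtract the two recursions, using
$$\widehat D_sy^s-D_s^Q\tilde y^s=\widehat D_s(y^s-\tilde y^s)+(\widehat D_s-D_s^Q)\tilde y^s.$$
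Induction with (25) gives $\|\widehat D_sy^s-D_s^Q\tilde y^s\|\approx0$ and $\|y^{s+1}-\tilde y^{s+1}\|\approx0$ for $s\le t$. All three conclusions now follow by applying (26) to each term of (29). For (28), note that $\Pi_vD_t^Q=D_t^Q$ when $v\in V_{t+1}$. ∎

### B. Induction for Deterministic Coefficients

**Lemma 3.** *Fix $1\le t\le T$ and $c_0>0$. Let the coefficients be deterministic, with $|\ell_s-\bar\ell_s|\le n^{-c_0}$ for $s<t$. The following hold uniformly in these coefficients and in the cluster $Q$.*

(i) *$\|\Delta^t\|\prec1$, and $e^*\Delta^t\approx0$ for every $H^Q$-measurable $e$ with $\|e\|\le1$.*

(ii) *For $v\in Q\cap V_t$, and for $1\le s,r\le t$ with the parity of $t$,*
$$x_v^t\approx a_v^*u^{t-1,Q}+\sum_{k\in Q}H_{vk}u_k^{t-1},\qquad\tfrac1n(u^{s-1,Q})^*u^{r-1,Q}\approx\mathbb EZ^sZ^r.$$

(iii) *The estimate (12) holds.*

(iv) *For some $\eta_t=n^{-c}$ with $0<c<1$, we have $\|\Delta^t\|_\infty<\eta_t$ w.o.p. and $\frac1n\sum_v\omega_{t,v}(x_v^t,2\eta_t)\approx0$.*

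(v) *$\kappa_{t,s}^Q\approx\kappa_{t,s}\approx\bar\ell_t\mathbf 1\{s=t\}$ for $1\le s\le t$.*

*Proof.* Assume (i)–(v) at all times $1\le s<t$. This assumption is empty for $t=1$.

We first record a consequence of (iv) at a time $s$. Let
$$\Omega_s=\operatorname{diag}\big(\omega_{s,k}(x_k^{s,Q},\eta_s)\big)_{k\notin Q}.$$
W.o.p. its entries are at most $\omega_{s,k}(x_k^s,2\eta_s)$, so $\frac1n\operatorname{tr}\Omega_s\approx0$. Hence both of the matrices
$$D_s|_{V\setminus Q}\qquad\text{and}\qquad\widehat D_s=\operatorname{diag}\Big(\int_0^1F_{s,k}'(x_k^{s,Q}+\tau\Delta_k^s)\,d\tau\Big)_{k\notin Q}\tag{30}$$
are admissible.

*Proof of (i).* With $\widehat D_s$ as in (30), we have $u^s|_{V\setminus Q}-u^{s,Q}=\widehat D_s\Delta^s$. Thus $\Delta^s$ solves (27) with $\alpha_v^s=u_v^s$. Apply Lemma 2 at time $t-1$.

*Proof of (ii).* By (6),
$$x_v^t-a_v^*u^{t-1,Q}-\sum_{k\in Q}H_{vk}u_k^{t-1}=a_v^*\widehat D_{t-1}\Delta^{t-1}-\ell_{t-1}u_v^{t-2}.$$
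The right side vanishes for $t=1$. For $t>1$, (28) and (v) at time $t-1$ show that it is $\approx(\bar\ell_{t-1}-\ell_{t-1})u_v^{t-2}\approx0$.

By (i), we have $\frac1n(u^{s-1,Q})^*u^{r-1,Q}\approx\frac1n(u^{s-1})^*u^{r-1}$. The products $F_{s-1,v}F_{r-1,v}$ have supremum norm and Lipschitz constant $O(B^2)$. So (iii) at time $t-1$ and (8) give the second claim. For $t=1$, (8) alone suffices.

*Proof of (iii).* Suppose first that all derivatives of the $\psi_v$ of order at most three are bounded by $1$. Let $\Psi$ be the left side of (12), and let $\Psi^Q$ be its analogue with $Q$ deleted. Taylor expansion gives
$$\Psi-\Psi^Q=n^{-1/2}\sum_se_s^*\Delta^s+O\Big(\frac{1+\sum_s\|\Delta^s\|^2}n\Big).$$
Here $e_s$ has entries $n^{-1/2}\partial_s\psi_v(x_v^{[t],Q})$, so it is $H^Q$-measurable and has bounded norm. By (i), $\sqrt n(\Psi-\Psi^Q)\approx0$. Since $\Psi$ and $\Psi^Q$ are bounded,
$$\|\Psi-\Psi^Q\|_{L^p}=O(n^{-1/2-c})$$
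for every fixed $p$, with $c$ independent of $p$.

Enumerate the clusters, and let $\mathbb E_j$ denote conditional expectation given all entries with an endpoint in $Q_1\cup\dots\cup Q_j$. The variable $\Psi^{Q_j}$ does not involve the entries revealed at step $j$. Therefore
$$(\mathbb E_j-\mathbb E_{j-1})\Psi=(\mathbb E_j-\mathbb E_{j-1})(\Psi-\Psi^{Q_j}).$$
Lemma 6 gives $\|\Psi-\mathbb E\Psi\|_{L^p}=O(n^{-c})$. By Markov's inequality, $\Psi\approx\mathbb E\Psi$.

To compute the mean, take a singleton cluster $Q=\{v\}$ with $v\in V_t$. Since $H_{vv}=0$, (ii) gives $x_v^s\approx a_v^*u^{s-1,Q}$ at all the times in $[t]$. Given $H^Q$, the covariance estimate in (ii) lets us apply Lemma 1c) w.o.p. Hence $\mathbb E\psi_v(x_v^{[t]})\approx\mathbb E\psi_v(Z^{[t]})$. The remaining vertices contribute $O(n^{-\delta})$.

This proves (12) for smooth $\psi_v$, with an error $n^{-c}$ that is uniform in the functions. For bounded Lipschitz $\psi_v$, mollify at scale $\eta=n^{-c/3}$. The total error is $O(\eta+\eta^{-2}n^{-c})=O(n^{-c/3})$.

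*Proof of (iv).* Taking coordinate vectors in (i) gives $\|\Delta^t\|_\infty\approx0$. Choose $\eta=\eta_t=n^{-c}$ with $c<1$ smaller than the exponents in this estimate and in (iii). The function
$$\psi_v(x)=\sup_{x'}\{\omega_{t,v}(x',2\eta)-B|x-x'|/\eta\}$$
is $B/\eta$-Lipschitz and lies between $\omega_{t,v}(x,2\eta)$ and $\omega_{t,v}(x,4\eta)$. The claim follows from (iii) and (10).

*Proof of (v).* We first compare $\kappa_{t,s}^Q$ with $\kappa_{t,s}$. Pad the matrices on $V\setminus Q$ with zeros, and let $\|\cdot\|_F$ be the Frobenius norm. The matrix $H-H^Q$ has rank at most $2K$, so $n^{-1/2}\|H-H^Q\|_F\approx0$. By (iv) and (30), $n^{-1/2}\|D_r-D_r^Q\|_F\approx0$ for $r\le t$. Now $D_tG_{t,s}$ is a polynomial of bounded degree in $H,D_1,\dots,D_t$. Replacing one factor at a time and using
$$\tfrac1n|\operatorname{tr}(XEY)|\le C\|X\|\|Y\|\,n^{-1/2}\|E\|_F$$
gives $\kappa_{t,s}^Q\approx\kappa_{t,s}$.

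Next, $\kappa_{t,t}=\frac1n\sum_vF_{t,v}'(x_v^t)$. The quotient $(F_{t,v}(x+\eta_t)-F_{t,v}(x))/\eta_t$ is bounded by $B$, is $2B/\eta_t$-Lipschitz, and differs from $F_{t,v}'(x)$ by at most $\omega_{t,v}(x,\eta_t)$. Thus (iii), (iv), (9) and (10) give $\kappa_{t,t}\approx\bar\ell_t$.

Finally, let $s<t$, and let $Q=\{v\}$ be a singleton cluster with $v\in V_t$. Let $y^r$ be the $v$th column of $G_{r,s}$ with its $v$th entry removed, and put $\alpha_v^r=(D_r)_{vv}(G_{r,s})_{vv}$. Then $y^r$ solves (27) with the admissible matrices $D_r|_{V\setminus Q}$. Moreover,
$$(G_{t,s})_{vv}=a_v^*\,D_{t-1}|_{V\setminus Q}\,y^{t-1}-\ell_{t-1}\alpha_v^{t-2}.$$
By (28) and (v) at time $t-1$, this is $\approx(\bar\ell_{t-1}-\ell_{t-1})\alpha_v^{t-2}\approx0$. The vertices that are not singletons contribute $\prec n^{-\delta}$ to
$$\kappa_{t,s}=\tfrac1n\sum_{v\in V_t}(D_t)_{vv}(G_{t,s})_{vv}.$$
Hence $\kappa_{t,s}\approx0$. ∎

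### C. Passing to Empirical Coefficients

Write $x^s(\ell)$ for the iterates with coefficient vector $\ell$, and let $\hat\ell$ be the empirical coefficients of the clipped AMP. On the event (25), induction in (6) gives, for all $\ell,\ell'$ in a fixed bounded set,
$$\|x^s(\ell)-x^s(\ell')\|+\|u^s(\ell)-u^s(\ell')\|\le n^{1/2+o(1)}\max_{r<s}|\ell_r-\ell_r'|.\tag{31}$$
The same bound holds with a cluster deleted.

We show by induction that $\hat\ell_t\approx\bar\ell_t$. Both vanish at $t=0$. Suppose that w.o.p. $|\hat\ell_s-\bar\ell_s|\le n^{-c_0}$ for all $s<t$. Take a grid of mesh $n^{-3}$ in this cube of coefficients. It has polynomially many points, so Lemma 3 holds at all of them simultaneously.

Let $\ell$ be the grid point nearest to $\hat\ell$. By (31), the two sets of iterates differ by at most $n^{-2}$ up to time $t$. Hence, by (iv), w.o.p.
$$|\hat\ell_t-\kappa_{t,t}(\ell)|\le\tfrac1n\sum_v\omega_{t,v}(x_v^t(\ell),2\eta_t)\le n^{-c}.$$
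By (v), $\hat\ell_t\approx\bar\ell_t$, which completes the induction. The same comparison transfers (iii) to the clipped AMP and proves Proposition 2c).

For $v\in Q\cap V_t$, define
$$z_v^t=a_v^*u^{t-1,Q}(\bar\ell).$$
For each grid point $\ell$, the vector $u^{t-1,Q}(\ell)-u^{t-1,Q}(\bar\ell)$ is $H^Q$-measurable. Its entries are bounded by $2B$, and its norm is $\prec n^{1/2-c_0}$ by (31). Lemma 1a) therefore gives
$$a_v^*u^{t-1,Q}(\ell)-z_v^t\prec n^{-c_0}+n^{-\delta},$$
simultaneously over the grid. Together with (ii) and (31), this proves (11) w.o.p.

Let $\mathcal E$ be the event that the following hold for all clusters, vertices and times: the bound (11), the covariance estimates of (ii) at $\ell=\bar\ell$, and $\|z_v^{[t]}\|\le\log n$. Lemma 1d), applied given $H^Q$, shows that $\mathcal E$ holds w.o.p. and gives Proposition 2b). ∎

## Appendix D: Proof of Corollary 1

a) The uniform form of (17) implies (5). Fix $r$ and let $M=\log^{(r)}n$. For $k\le nN$, the number $s=\sqrt nMk^{-1/5}$ lies in $[n^{1/10},n]$. So the expected number of entries of modulus above $Mk^{-1/5}$ is at most
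$$nNs^{-4}M\le CM^{-3}k^{4/5}.$$
By Markov's inequality, $\mathbb P(a_{(k)}>Mk^{-1/5})\le CM^{-3}k^{-1/5}$. Summing over dyadic $k$ shows that, with probability tending to one, $a_{(k)}\le2Mk^{-1/5}$ for all $k$. On this event, $\max_ka_{(k)}\Lambda(k)=O(\log^{(r)}n)$. Since $r$ is arbitrary, (14) follows.

Conversely, suppose the entries are i.i.d. and SE holds in probability for every instance. Then (14) holds by Theorem 1a). Its term $k=1$ gives $n^2\mathbb P(|X|>s_n)\to0$ for $s_n=\sqrt n\log^{(r+1)}n$. For $s_n\le s<s_{n+1}$, it follows that
$$s^4\mathbb P(|X|>s)=o\big((\log^{(r+1)}n)^4\big)=o(\log^{(r)}s).$$

b) Suppose $a_{(1)}\Lambda(n)>1$ for some $n\in[2^l,2^{l+1})$. Then one of $O(4^l)$ fixed variables $|X_{ij}|$ exceeds $2^{l/2}/\Lambda(2^{l+1})$. Scales are closed under constant multiples, so (16) follows from the Borel–Cantelli lemma if, for every $\Lambda\in\mathcal S$,
$$\sum_l4^l\sup_{i,j}\mathbb P\big(|X_{ij}|>2^{l/2}/\Lambda(2^{l+1})\big)<\infty.$$
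A uniformly bounded moment of order above four gives this by Markov's inequality. In the i.i.d. case and for large $l$, the event inside forces $2^{l+1}\le|X|^3$, and hence $4^l\le X^4\Lambda(|X|^3)^4$. The series is then at most
$$C+C\,\mathbb E\big[X^4\Lambda((1+|X|)^3)^4\big],$$
which is finite under the stated condition.

Conversely, almost sure SE for every instance gives (16) by Theorem 1c). Then only finitely many of the independent events $\{|X_{nj}|>\sqrt n/\Lambda(n)\}$, with $j\le\lfloor n/\rho\rfloor$, occur. By the second Borel–Cantelli lemma,
$$\mathbb E\sum_nn\,\mathbf 1\{n<X^2\Lambda(n)^2\}<\infty.$$
When $|X|\ge2$, the indicator equals one for every $n<X^2\Lambda(1+|X|)^2$. Hence $\mathbb E[X^4\Lambda(1+|X|)^4]<\infty$. ∎

## Appendix E: Proof of Proposition 3

Choose $\lambda$ with $\max\{1,2\theta\}<\lambda<2$. For a sequence of signs $\sigma=(\sigma_l)$, set
$$f_0(h,x)=\lceil e^{|x|^\lambda}\rceil,\qquad g_0(b)=\sum_{l\ge1}\sigma_le^{-l^\theta}\,\frac{\sin(2\pi2^lb)}{2\pi2^l}.$$
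The series and its termwise derivative converge uniformly. For $|b-b'|\le\eta$,
$$|g_0'(b)-g_0'(b')|\le\sum_le^{-l^\theta}\min\{2,\,2\pi2^l\eta\}.$$
Splitting the sum at $l=\frac12\log_2(1/\eta)$ gives the stated modulus of continuity.

Take $n=4^l$. The entries of $q^0$ are integers, so every $2^lb_i^0$ is an integer. Flipping $\sigma_l$ therefore leaves $m^0$ unchanged and changes $\xi_0$ by $\pm2e^{-l^\theta}$. It thus changes $h^1=A^*m^0-\xi_0q^0$ by $\pm2e^{-l^\theta}q^0$.

With probability tending to one, $\max_j|x_{0j}|\ge\sqrt{\log n}$. On that event, at least one of the two values of $\sigma_l$ gives
$$\|h^1\|_\infty\ge e^{-l^\theta}\|q^0\|_\infty\ge\exp\big((\log n)^{\lambda/2}-(\log n)^\theta\big)\ge3\log n.$$
Let $p_l(\sigma)$ be the probability that $\frac1N\sum_j\cosh h_j^1\ge n$ at $n=4^l$. Averaging over independent uniform signs gives $\liminf_l\mathbb E_\sigma p_l(\sigma)\ge1/2$. By the reverse Fatou lemma, some deterministic $\sigma$ satisfies $\limsup_lp_l(\sigma)\ge1/2$. ∎

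## Appendix F: Well-known Lemmas

**Lemma 4** (Bernstein's inequality [16]). *Let $Y_k$ be independent centered $d_1\times d_2$ matrices with $\|Y_k\|\le b$. Suppose $\|\sum_k\mathbb EY_kY_k^*\|$ and $\|\sum_k\mathbb EY_k^*Y_k\|$ are at most $\nu$. Then*
$$\mathbb P\Big(\Big\|\sum_kY_k\Big\|\ge s\Big)\le(d_1+d_2)\exp\Big(-\frac{s^2/2}{\nu+bs/3}\Big).$$

**Lemma 5** (Talagrand's inequality [17]). *Let $Y$ be a convex $1$-Lipschitz function of independent variables with values in $[-b,b]$. Then*
$$\mathbb P(|Y-\operatorname{med}Y|\ge s)\le4\exp\big(-s^2/(16b^2)\big).$$

**Lemma 6** (Burkholder's inequality [18], combined with Minkowski's). *For martingale differences $Y_j$ and $p\ge2$,*
$$\Big\|\sum_jY_j\Big\|_{L^p}\le C_p\Big(\sum_j\|Y_j\|_{L^p}^2\Big)^{1/2}.$$
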